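# A Zero–One Law for the Stability Region of Slotted Aloha with K-Exponential Backoff and Markovian Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Exponential backoff can give a saturated slotted Aloha network almost the throughput of ideal scheduling, and an approximate analysis has suggested that its stability region depends only on the mean arrival rates. In this paper, we ask what load backoff can carry under all discrete-time Markovian arrival processes (D-MAPs). There are $n$ buffered nodes, and a packet that has collided $b$ times is sent with probability $r^{-\min(b,K)}$, where $r>1$ is fixed and $K\ge2$. We prove that if $K\ge C(n\log n+\log(1/\varepsilon))$, the network is stable for all D-MAPs of total rate at most $1-\varepsilon$. We also prove that if $n\ge C'K\log K$, suitably chosen independent Bernoulli and on–off sources of total rate at most $\varepsilon$ make it unstable. Here $C$ depends on $r$, and $C'$ on $r$ and $\varepsilon$. Thus, for $K=\lceil n^\kappa\rceil$, the load guaranteed for all D-MAPs tends to zero if $0<\kappa<1$ and to one if $\kappa>1$. For $3/4\le\kappa<1$ and large $n$, the destabilizing rates are stable under other on–off sources, so mean rates do not determine stability even at arbitrarily light load.

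**Index Terms**—Bursty traffic, channel capture, exponential backoff, slotted Aloha, stability region.

## I. Introduction

A random access protocol is usually configured before its traffic is known. Its designer therefore needs to know which loads it can carry whatever the statistics of the arrivals. A central scheduler carries every load below one packet per slot. For a backoff protocol the question is harder, because the service that a node receives depends on the queues and collision histories of all the other nodes.

For slotted Aloha without backoff, the two-node stability region was found in [1], and the method of dominant systems was developed in [2]. An asymptotically exact region for many nodes with Markovian arrivals was given in [3].

For an infinite population, Aldous [4] proved that binary exponential backoff is unstable at every positive rate. Goldberg and Lapinskas [5] proved instability for all backoff protocols. Adversarial arrivals without node queues were studied in [6]. For $n$ buffered nodes with memoryless arrivals and no cutoff, binary exponential backoff was proved stable at certain loads that vanish as $n$ grows [7], [8]. Håstad, Leighton and Rogoff [9] proved it unstable at symmetric loads above $0.567+1/(4n-2)$. They also proved that superlinear polynomial backoff is stable at every Bernoulli load below one.

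In a saturated network without a cutoff, a few nodes may capture the channel [10], [11]. In particular, a single node can keep it forever if first attempts are immediate [10]. Capture can also be used to obtain saturation throughput close to one [12].

Backoff with a finite cutoff stage $K$ was analyzed under an independence assumption in [13]. Farhadi and Ashtiani [14] approximated it by coupled quasi-birth-death processes and allowed discrete-time Markovian arrival processes (D-MAPs). Within their approximation, only the mean arrival rates affect stability. They also found numerically that well-tuned backoff has a saturation throughput near that of ideal scheduling. Together, these findings suggest that a simple backoff rule might carry almost any load under any Markovian traffic.

In this paper, we study that possibility in the exact model, with a fixed backoff factor and immediate first attempts. We locate the required cutoff up to logarithmic factors. Our contributions are as follows.

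1) A cutoff of order $n\log n+\log(1/\varepsilon)$ makes the network stable for all D-MAPs of total rate at most $1-\varepsilon$ (Theorem 1). This includes binary backoff, which cannot carry all such loads without a cutoff [9].

2) If $K\log K$ is a sufficiently small fraction of $n$, then some independent one-state and two-state sources of total rate at most $\varepsilon$ make the network unstable (Theorem 2). These sources depend on $K$, and their rates may be unequal.

3) If in addition $K\ge n^{3/4}$ and $n$ is large, the same rates are stable under different sources (Theorem 3). So the insensitivity found in [14] does not hold for the exact network.

Section II describes the network, and Section III develops the tools. Sections IV and V treat large and small cutoffs, respectively. Section VI treats the dependence on arrival statistics, and Section VII concludes the paper.

## II. Network Scenario

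There are $n\ge2$ nodes with infinite buffers. Time is slotted, and a transmission succeeds exactly when it is the only one in its slot.

*1) The arrival process:* Each node has an independent D-MAP, that is, a finite irreducible Markov chain each of whose transitions brings zero or one packet. Its mean rate is $\lambda_i\ge0$, and $\lambda=\sum_i\lambda_i$.

An *on–off source* with parameters $(\alpha,D,\rho)$ is a two-state D-MAP. It switches on with probability $\alpha$ per slot and off with probability $1/D$. In each slot in which it is on, it brings a packet with probability $\rho$. In equilibrium it is on with probability at most $\alpha D$, so its rate is at most $\alpha D\rho$.

*2) The service process:* Fix a backoff factor $r>1$ and a cutoff $K\ge2$. Let $q_i(t)$ and $b_i(t)$ be the queue length and backoff stage of node $i$, after the arrivals of slot $t$ and before its transmissions. Put
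$$V_i=r^{b_i},\qquad W=r^K,$$
and call $V_i$ the *window* of node $i$. A backlogged node transmits with probability $1/V_i$, using independent coins. A collision changes its stage to $\min(b_i+1,K)$, and a success resets the stage to zero. Empty nodes have stage zero. This is the model of [14] with all initial transmission probabilities equal to one.

The network is *stable* if $\sup_t\mathbb E\sum_iq_i(t)<\infty$ from every initial state. It is *unstable* if, starting empty with all on–off sources off, some queue satisfies $\liminf_t q_i(t)/t>0$ with positive probability. The *guaranteed capacity* is
$$\Lambda(n,K)=\sup\{u:\text{the network is stable for all D-MAPs with }\lambda<u\}.$$

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $r$ and may change from line to line.

## III. Analytical Model for the Network with a Saturated Node

As in the method of dominant systems [2], we allow a node to be *saturated*, meaning $q_i=\infty$. With queue lengths in $\{0,1,\dots,\infty\}$, the state space is compact and the transition kernel preserves continuous functions. Hence limit points of time-averaged laws are invariant. By the martingale strong law, so are the limit points of the empirical distributions, almost surely.

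A *stationary version* is a two-sided stationary chain on this space. We write $\sigma_i$ for the throughput of node $i$ in it. The *rate* of an event is the probability that it occurs in a given slot. We will use recurrence and Kac's formula: a nonempty stationary random set of slots is almost surely unbounded in both directions, and
$$\mathbb E[\text{distance from }t\text{ to the }\ell\text{-th preceding point};\ t\text{ is a point}]\le\ell .$$
The same holds for following points.

**Lemma 1.**

(a) Suppose that, for some $\gamma>0$, every stationary version with a saturated node has $\sum_i\sigma_i\ge\lambda+\gamma$. Then the network is stable.

(b) Let node $0$ have Bernoulli arrivals with $0<\lambda_0<1$, and let the other nodes have on–off sources of positive rate. Suppose that $\sigma_0\le\lambda_0/2$ in every stationary version in which node $0$ is saturated and $\sigma_j\le\lambda_j$ for all $j\ne0$. Then the network is unstable.

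*Proof.* (a) We claim that, for all large $T$, every initial state with $\max_iq_i\ge T$ gives at least $(\lambda+\gamma/2)T$ expected successes in $T$ slots. Otherwise, take counterexamples with $T\to\infty$ and make the long queue infinite. This does not affect the first $T$ slots. A limit point of the time-averaged laws then contradicts the hypothesis.

The expected number of arrivals in $T$ slots is $\lambda T+O(1)$. So, for large $T$, the total queue sampled every $T$ slots has bounded increments and uniformly negative drift above $nT$. Such a process has bounded mean [15].

(b) Start with node $0$ saturated at stage zero and all other nodes empty and off. Almost surely, every limit point of the empirical distributions has $\sigma_j\le\lambda_j$ for $j\neq0$, since departures cannot exceed arrivals. Thus node $0$ has at most $\lambda_0t/2+o(t)$ successes by time $t$. If it starts instead with a sufficiently long finite queue, then with positive probability it never empties and its queue grows linearly.

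Such a state is reachable from the empty state. Node $0$ collides once, stays silent while the other node empties and its own packets accumulate, and then succeeds. ∎

Given the current state, let $\iota$ be the probability that the slot is idle and $s_i$ the probability that node $i$ succeeds. We write $\Delta$ for a one-slot increment, and take its expectation given the current state. The use of windows as a potential comes from [9].

**Lemma 2.** For a backlogged node $i$,
$$\mathbb E\,\Delta V_i=\begin{cases}(r-1)(1-s_i)-r\iota,&b_i<K,\\-\iota,&b_i=K.\end{cases}\tag{1}$$
In both cases $\mathbb E\,\Delta V_i\le r-1-r\iota$. If $i$ and $j$ are backlogged and $b_i<b_j<K$, then
$$\mathbb E\,\Delta(V_j-V_i)=(r-1)(s_i-s_j)\ge c(s_i+s_j).\tag{2}$$
In a stationary version,
$$\mathbb P(q_j>0,\ b_j=b)\le\sigma_jr^b\qquad(b<K).\tag{3}$$

*Proof.* The other nodes are all silent with probability $\iota+s_i$. A success therefore contributes $-(\iota+s_i)(1-1/V_i)=-\iota$ to the drift. Below the cutoff, a collision contributes $(r-1)(1-\iota-s_i)$. This gives (1). Then (2) follows from $s_j=s_i(V_i-1)/(V_j-1)\le s_i/r$. Finally, each packet makes at most one attempt at a stage $b<K$, which gives (3). ∎

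The next lemma says that two nodes seldom have low stages together.

**Lemma 3.** In a stationary version with node $i$ saturated, for $j\ne i$ and $1\le b\le K/2$,
$$\mathbb P(b_i\le b_j=b)\le C/K.$$

*Proof.* We may assume that $K$ is large. Put $X=(V_j-V_i)^+$ and $Y=r^{b+1}$. Define $g=g_1-g_2$ on $[0,W]$ by $g_1(0)=g_2(0)=0$ and
$$g_1'(u)=\min(u/Y,1),\qquad g_2'(u)=\frac{\log^+(u/Y)}{\log(W/Y)}.$$
Then $g$ is nondecreasing. By stationarity, it suffices to prove
$$\mathbb E\,\Delta g(X)\ge c\,\mathbf 1\{b_i\le b_j=b\}-C/K.\tag{4}$$

If $X=0$, the drift is nonnegative. Suppose moreover that $b_i=b_j=b$. With probability $r^{-b}(1-r^{-b})$, either $i$ succeeds, or $j$ collides while $i$ is silent. In both cases $g(X)$ becomes at least $cr^b$, so (4) holds.

If $X>0$, then $X\ge(1-1/r)V_j$ and $\mathbb E(\Delta X)^2\le CX$. Write
$$\Delta g(X)=g'(X)\Delta X+R_1-R_2,$$
where $R_1,R_2\ge0$ are the Taylor remainders of the convex functions $g_1,g_2$. We have
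$$R_2\le\frac{\int_X^{X+\Delta X}\log(u/X)\,du}{\log(W/Y)}\le\frac{(\Delta X)^2}{X\log(W/Y)},$$
so $\mathbb ER_2\le C/K$. If $b_j<K$, the linear term has nonnegative mean by (2). If $b_j=K$, its mean is at least $-C/K$, because $\mathbb E\Delta X\ge-r$ and $g'(X)\le C/K$.

Finally, if $b_j=b$, then $R_1=(\Delta X)^2/(2Y)$. A transmission by $j$ either sets $X$ to zero or multiplies it by at least $r$. Hence $\mathbb ER_1\ge c$, which proves (4). ∎

We next need a quantitative form of the capture effect of [10] that allows arrivals. Call a slot *open* if no backlogged node has stage zero. Suppose that $b_i(0)=0$. Fix all arrivals up to slot $T$, and suppose that node $i$ is saturated or receives a packet in every slot.

Define a law $\mathbb Q$ on the transmissions in slots $0,\dots,T-1$ by making the following changes to the protocol.

- In an open slot, all nodes other than $i$ are silent.
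- In a non-open slot with $b_i=1$, node $i$ transmits.
- In a non-open slot with $b_i=2$, node $i$ is silent, and the lowest-numbered node at stage one transmits.

The last rule is well defined. Each use of the last two rules moves another node from stage zero to stage one, and the first rule leaves it there. Under $\mathbb Q$, only node $i$ succeeds, and always $b_i\le2$.

**Lemma 4.** Let $\mathcal N$ be the set of nodes other than $i$ that are initially backlogged or receive a packet by slot $T$. Let $1\le Y\le W$, and let $z$ of these nodes have $V_j(0)<Y$. Put
$$\Gamma=1+z\log(eY)+\Big(\sum_{j\in\mathcal N}\max(V_j(0),Y)^{-1/2}\Big)^2+\frac{n^2T}{W^2}.$$
Then every event with $\mathbb Q$-probability at least $1/2$ has true probability at least $e^{-C\Gamma}$. Moreover, the expected number of open slots under $\mathbb Q$ is at most $r^2n(K+T/W)$.

*Proof.* Under $\mathbb Q$, open slots occur in runs of conditional mean length at most $r^2$. Each run follows a non-open slot in which some $j\ne i$ transmitted. Each such node makes at most $K+T/W$ transmissions in expectation. This proves the last assertion.

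We now bound the relative entropy $\mathcal H$ of $\mathbb Q$ with respect to the true law. Let $G_t=\sum1/V_j(t)$, summed over backlogged $j\ne i$. An open slot contributes at most $CG_t$. A use of either other rule contributes at most $C$, and in that case $G_t\ge1$.

A non-open slot $t$ is followed by an open run with probability at most $\min(1,G_t)$, and $G\le G_t$ throughout that run. Therefore
$$\mathcal H\le C\,\mathbb E_{\mathbb Q}\sum_{t\text{ non-open}}G_t\min(1,G_t)\le C\,\mathbb E_{\mathbb Q}\sum_{t\text{ non-open}}\big(G_t^-+(G_t^+)^2\big),$$
where $G^-$ collects the windows below $Y$ and $G^+=G-G^-$.

A node $j\ne i$ spends on average at most $v$ non-open slots backlogged with a given window $v<W$. So the terms $G_t^-$ contribute at most $Cz\log(eY)$. By Minkowski's inequality, the terms $(G_t^+)^2$ contribute at most
$$\bigg(\sum_{j\in\mathcal N}\Big(\frac C{\max(V_j(0),Y)}+\frac T{W^2}\Big)^{1/2}\bigg)^2.$$
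Thus $\mathcal H\le C\Gamma$. The lemma follows from the standard inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathcal H+\log2$. ∎

## IV. Stability Region of the Network with a Large Cutoff Stage

We first convert Lemma 4 into a throughput bound.

**Lemma 5.** Consider a stationary version with at most $n$ nodes, at least one of them saturated, and suppose $W\ge n^4$. Let $Z$ be the number of nodes with window below $n^2$. For every $z\ge0$,
$$\sum_j\sigma_j\ge1-2\,\mathbb P(Z>z)-e^{C(z+1)\log n}\,W^{-1/2}.$$

*Proof.* A non-open slot without a success decreases the number of nodes at stage zero. This number increases only in open slots, and then by one. Hence
$$\sum_j\sigma_j\ge1-2\,\mathbb P(\text{open}).\tag{5}$$

Let $i$ be saturated and put $T=\lceil W^{3/2}\rceil$. Call an open slot *marked* if the next $T$ slots all have $b_i\le2$ and at most $2r^2n(K+T/W)$ of them are open. This last number is at most $CW$. So, in any $T$ consecutive slots, the sum of $V_i$ over the marked slots is at most $W+r^2CW$. It follows that
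$$\mathbb E[V_i;\text{ marked}]\le CW^{-1/2}.$$

In an open slot with $Z\le z$, node $i$ succeeds with probability at least $e^{-C(z+1)}/V_i$. After this success, condition on the future arrivals and apply Lemma 4 with $Y=n^2$. Here $\Gamma\le C(z+1)\log n$. Thus the slot is marked with probability at least $e^{-C(z+1)\log n}/V_i$. We obtain
$$\mathbb P(\text{open},\ Z\le z)\le e^{C(z+1)\log n}W^{-1/2},$$
and (5) completes the proof. ∎

**Theorem 1.** For every $r>1$ there is a constant $C$ such that the following holds for all $n\ge2$ and $0<\varepsilon<1$. If
$$K\ge C\big(n\log n+\log(1/\varepsilon)\big),$$
then the network is stable for all D-MAPs with $\lambda\le1-\varepsilon$.

*Proof.* By Lemma 5 with $z=n$, every stationary version with a saturated node has throughput at least $1-\varepsilon/2$. Apply Lemma 1(a). ∎

## V. Stability Region of the Network with a Small Cutoff Stage

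**Theorem 2.** For every $r>1$ and $0<\varepsilon<1$ there is a constant $C'$ such that the following holds. If $K\ge2$ and $n\ge C'K\log K$, then there are independent Bernoulli and on–off sources, some possibly of rate zero, with $\lambda\le\varepsilon$ for which the network is unstable.

The proof occupies this section. It starves one node, the *victim*, using three kinds of nodes. *Burst nodes* push the victim to a high stage. *Noise nodes* collide with one another and keep the channel busy in nearly a fraction $1/r$ of the slots, which delays the victim's return. The victim could still capture the channel by sending all these nodes to the cutoff. *Reset nodes* end such captures. We use $O(\log K)$ reset nodes on each of $O(K)$ time scales.

Bounded values of $K$ are handled separately. Give every node Bernoulli arrivals of rate $\varepsilon/n$. While all nodes are backlogged, each succeeds with probability at most $(1-1/W)^{n-1}$, which is below $\varepsilon/(2n)$ for large $n$. So all queues grow linearly with positive probability. By enlarging $C'$, we may therefore assume that $K$ is as large as we wish.

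### A. The sources

Put $\delta=\varepsilon/20$. We will choose constants $L$, $(m,\theta)$, $C_1$, $C_2$, $a$, $C_3$ in this order, depending only on $r$ and $\varepsilon$. The notation $o(1)$ refers to $K\to\infty$ with these constants fixed. Define
$$B=r^{K-L},\qquad x=\lceil C_1KW\rceil,\qquad N=\lceil C_2K\rceil,\qquad M=\lceil C_3\log K\rceil,$$
where $\theta<1$ and $C_1,C_2,C_3\ge1$. Let $H_k=2^kx$ for $0\le k\le k_*=\lceil3\log_2W\rceil$.

The victim, node $0$, has Bernoulli arrivals of rate $10\delta$. The other nodes form the following classes.

| Class | Number of nodes | $\alpha$ | $D$ | $\rho$ |
|---|---|---|---|---|
| Noise | $2N$ | $m/(N\theta B)$ | $\theta B$ | $\delta/m$ |
| Burst | $2N$ | $\delta/(NB)$ | $B$ | $1$ |
| Reset class $\mathcal R_k$, $0\le k\le k_*$ | $M$ | $1/(100H_k)$ | $W$ | $1$ |

This uses $O(K\log K)$ nodes. Any further nodes receive no traffic and can be deleted. The total rate is at most $14\delta+o(1)<\varepsilon$. Also,
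$$\sum_j\alpha_j\le A/W,\qquad\text{where }A=2r^L(m/\theta+1)+1.\tag{6}$$

Fix a stationary version in which the victim is saturated and $\sigma_j\le\lambda_j$ for $j\ne0$. A *victim slot* is a slot with $b_0=0$. These are exactly the slots that follow a success of the victim. By Lemma 1(b), it suffices to prove
$$\mathbb P(\text{victim slot})\le5\delta.\tag{7}$$

### B. Ready slots

A node is *fresh* if it is empty and its source is off. It can cease to be fresh only by switching on. A slot is *ready* if at least $3N/2$ noise nodes and at least $3N/2$ burst nodes are fresh.

**Lemma 6.** Given $\eta>0$ and $L$, one can choose $m$ and $\theta$ so that the following holds for large $K$. Remove the victim, and start from any state with at least $N$ fresh noise nodes. Let $B\le V\le W$, and let $\tau$ be independent of the network, with $\mathbb P(\tau=t)=V^{-1}(1-V^{-1})^t$ for $t\ge0$. Then
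$$\mathbb P(\text{slot }\tau\text{ is idle})\le1-1/r+\eta.$$

*Proof.* See the Appendix. ∎

We take $m$ and $\theta$ from Lemma 6 with $\eta=1/(2rL)$.

**Lemma 7.** If $L$ is large enough, then $\mathbb P(\text{ready victim slot})\le\delta$.

*Proof.* An *entry* is a slot at which the victim has just reached stage $\beta=K-L$. A *cycle* runs from one entry to the next. A *ready success* is a success of the victim in a ready slot.

*Step 1: few ready successes precede an entry.* After a ready success, a fresh burst node $i$ switches on in the next slot with probability at least $\delta/B$. Both $i$ and the victim then have stage zero. Let $y=\lceil CB\rceil$, with $C$ large. With probability at least $c$, the source of $i$ stays on for $y$ slots. Condition on this event.

Stop when one of the two nodes reaches stage $\beta$, or when they have $y$ successes between them. This time is almost surely finite, and both nodes are backlogged until then. The drift of $|V_0-V_i|$ is at least $c(s_0+s_i)$. For unequal stages this follows from (2). For equal positive stages, a success raises the difference from zero to at least $r-1$. If both stages are zero, neither node can succeed.

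Since $|V_0-V_i|\le B$, the expected number of their successes is at most $B/c\le y/2$. So one of them reaches stage $\beta$ with probability at least $1/2$. By symmetry, the victim does so with probability at least $1/4$. Repeating this trial shows that, from any state, the expected number of ready successes before the next entry is at most $CB/\delta$. This constant $C$ does not depend on $L$.

*Step 2: the next cycle is long.* Consider an entry with at least $5N/4$ fresh noise nodes. For $0\le h<L$, let $u_h$ be the probability that the victim climbs to stage $\beta+h$ without a success and before $N/4$ switch-ons have occurred.

Until the victim's next attempt, the other nodes evolve as if it were absent. So Lemma 6 applies to each of these attempts. By (6), the probability of $N/4$ switch-ons during $L$ attempts is at most $4LA/N=o(1)$. Hence
$$u_0=1,\qquad u_{h+1}\ge\frac{1-1/(2L)}r\,u_h-o(1).$$
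The cycle therefore has conditional mean length at least $\sum_{h<L}u_hr^hB\ge LB/3$. By Kac's formula, such entries have rate at most $3/(LB)$.

*Step 3: counting.* A cycle containing a ready success either ends at such an entry or involves at least $N/4$ switch-ons. Thus
$$\mathbb P(\text{ready success})\le\frac{CB}\delta\Big(\frac3{LB}+\frac{4A}{NW}\Big)=\frac{3C}{\delta L}+o(1).$$
A ready victim slot follows a ready success unless a source has just switched off. The latter has probability at most $A/W$. Taking $L\ge6C/\delta^2$ proves the lemma. ∎

### C. Quiet slots and resets

A victim slot is *quiet* if at most $a$ sources are on and
$$\sum_{j\text{ backlogged}}V_j^{-1/2}\le a.$$
A slot is a *reset* if $b_0=K$ and, in each class, at most $1/20$ of the nodes are backlogged at a stage below $K$.

**Lemma 8.** There are constants $a,c_*>0$, independent of $C_3$, and an integer $T=O(W)$ such that the following hold when $C_3$ and $K$ are large.

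(a) $\mathbb P(\text{victim slot, not quiet})\le\delta$.

(b) Let slot $t$ be quiet and let $i$ be a fresh reset node. Let $F_i$ be the event that $i$ switches on at $t+1$, that this is the only switch-on in $[t+1,t+T+1]$, and that $t+T+1$ is a reset. Given the history up to the state at $t$, the probability of $F_i$ is at least $c_*\alpha_i$.

*Proof.* (a) The mean number of sources that are on is at most $2m+1$. We bound the expectation of the displayed sum on the event $b_0=0$.

By (3), the nodes at stage zero contribute at most $1$. By Lemma 3, the remaining noise and burst nodes contribute at most $CN/K+4NW^{-1/4}$. By (3), a reset node $j$ contributes at most
$$\sum_{b<K}\min(1,\lambda_jr^b)\,r^{-b/2}+W^{-1/2}\le C\sqrt{\lambda_j}+W^{-1/2}.$$
Since $\lambda_j\le2^{-k}/K$ on $\mathcal R_k$, the reset nodes contribute $o(1)$ in total. The expectation is thus at most $C(1+C_2)$. Markov's inequality gives a suitable $a$.

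(b) Take $T=\lceil400r^2W/(r-1)\rceil$. Consider the event that the required switch-on is the only one and that $i$ stays on through $t+T+1$. By (6), its probability is at least $\alpha_i$ times a constant depending only on $r$ and $A$. Condition on such arrivals and on the outcome of slot $t$.

No window decreases in slot $t$, because the victim transmits. Apply Lemma 4 to node $i$ from slot $t+1$, with $Y=1$. Only nodes that are backlogged or on at $t$ belong to $\mathcal N$, so $\Gamma\le4a^2+2$. It remains to show that $t+T+1$ is a reset with $\mathbb Q$-probability at least $1/2$.

Under $\mathbb Q$, an open slot is followed by a non-open one with probability at least $r^{-2}$. So, with probability $1-o(1)$, at least $T/(4r^2)$ slots are non-open. For the nodes backlogged at $t$, the numbers of non-open slots needed to reach stage $K$ are dominated by independent sums of geometric variables. Each sum has mean at most $W/(r-1)$, so it exceeds $T/(4r^2)$ with probability at most $1/100$. This applies to the victim as well.

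By Chernoff's bound, more than $1/40$ of a given class have such an excessive sum with probability at most $e^{-cM}$. For large $C_3$, the union over the $O(K)$ classes has probability $o(1)$. At most $a+1\le M/40$ further nodes become backlogged. Hence the reset has $\mathbb Q$-probability at least $0.99-o(1)$. ∎

### D. Early slots

A *round* runs from a reset up to, but not including, the next reset. A victim slot is *early* if it is among the first $x$ victim slots of its round. All other victim slots are *late*, including any that have no preceding reset. A round is *long* if the victim has at least $x$ successes in it.

We use a symmetry between the victim and a node $j\ne0$. A *$j$-reset* is a reset with $b_j=K$, and a *$j$-round* runs from one $j$-reset to the next. At a $j$-reset, fix an integer $y$ with $1\le y\le q_j$. The *race to $y$* is won by the first of nodes $0$ and $j$ to make $y$ successes within this $j$-round. There may be no winner.

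*Given the past, the two nodes are equally likely to win.* Indeed, both start at stage $K$ and remain backlogged until the race is decided. Exchanging their coins exchanges their stages and successes, and leaves the other nodes unaffected. It also preserves the $j$-resets, since both nodes have stage $K$ at those slots.

**Lemma 9.** If $C_2\ge30AC_1/\delta$, then $\mathbb P(\text{early victim slot, not ready})\le\delta$.

*Proof.* Let $j$ be a noise or burst node that is not fresh at an early victim slot. One of the following holds:

1. Its source is on.
2. Its source has switched off during the current round.
3. Its source has been off since the round began, and $j$ was then at stage $K$.
4. Node $j$ was backlogged below stage $K$ when the round began.

Case 1 has probability at most $\alpha_jD_j\le\alpha_jx$. Case 2 has probability at most $\alpha_jx$, because switch-offs have rate at most $\alpha_j$ and a round has at most $x$ early slots.

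In case 3 the round begins a $j$-round. Let $q$ be the initial queue of $j$, and let $X_0,X_j$ count the successes of the two nodes in this $j$-round. Conditionally on its starting state, the race to $\min(y,q)$ gives
$$\mathbb P(X_0\ge y)\le2\,\mathbb P\big(X_j\ge\min(y,q)\big).$$
Summing over $y\le x$, we get
$$\mathbb E\min(X_0,x)\le2\,\mathbb EX_j+2x\,\mathbb P(X_j\ge q).$$
At most one $j$-round with $X_j\ge q$ begins in each off period, since a later $j$-reset requires a new packet. So case 3 has probability at most $2\sigma_j+2x\alpha_j\le4\alpha_jx$.

Case 4 covers at most $N/10$ nodes of either class. If the slot is not ready, at least $2N/5$ nodes therefore fall under cases 1–3. By (6) and Markov's inequality, this has probability at most $15Ax/(NW)\le\delta$. ∎

### E. Late slots

**Lemma 10.** If $C_1$ and $C_3$ are large enough, then $\mathbb P(\text{late quiet slot})\le2\delta$. The choice of $C_1$ depends only on $r$ and $\delta$.

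*Proof.* Put $\ell=2\lceil2\log_2K\rceil$. For a slot $t$, call the interval $I_k=[t-H_k,t]$ *rich* if it contains $\ell$ long rounds together with their closing resets. Call a reset class *depleted* if more than half of its nodes are not fresh at $t$.

*Step 1: a rich interval clears its class.* We claim that
$$\mathbb P(I_k\text{ rich},\ \mathcal R_k\text{ depleted})\le e^{-cM}+4\big(W/x+2^{-\ell/2}\big).\tag{8}$$
The sources of $\mathcal R_k$ are independent, and each is on somewhere in $I_k$ with probability at most $(W+H_k)/(100H_k)\le1/50$. So, except with probability $e^{-cM}$, this happens for at most $M/10$ of them.

Choose $\ell$ long rounds in $I_k$. By the definition of a reset, at most $M/10$ nodes of $\mathcal R_k$ are backlogged below stage $K$ at the start of more than half of these rounds. Depletion therefore gives at least $3M/10$ nodes $j$ with the following property: $j$ is off and backlogged throughout $I_k$, and at least $\ell/2$ long rounds in $I_k$ begin with a $j$-reset.

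Fix $j$, and run the race to $\min(x,q_j)$ at every $j$-reset from time $t-H_k$ onward. If $j$ has the property, at least $\ell/2$ races are decided before $t$. Since $j$ does not empty, either it makes $x$ successes in $I_k$, or the victim wins the first $\ell/2$ decided races. The first event has probability at most $\sigma_j(H_k+1)/x\le W/x$. The second has probability at most $2^{-\ell/2}$. Markov's inequality proves (8).

Since $k_*\le CK$, we can choose $C_1$ so that the sum of (8) over $k<k_*$ is at most $\delta/2+o(1)$ whenever $C_3$ is large.

*Step 2: the last class is rarely depleted.* Let $j\in\mathcal R_{k_*}$ be backlogged in a quiet slot. With probability at least $1/W$ it collides with the victim, after which all these backlogged nodes have positive stage. With probability at least $2^{-a-1}$, no empty node receives a packet in the next slot. Node $j$ then succeeds with probability at least $e^{-Ca}/W$. Thus
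$$\mathbb P(\text{quiet},\ q_j>0)\le2^{a+1}e^{Ca}W^2\sigma_j=o(1),$$
because $\sigma_j\le W^{-3}$. The source of $j$ is on with probability at most $W^{-3}$. By Markov's inequality, $\mathbb P(\text{quiet},\ \mathcal R_{k_*}\text{ depleted})=o(1)$.

Let $k(t)$ be the least $k<k_*$ for which $I_k$ is rich, and let $k(t)=k_*$ if there is none. Call a late quiet slot *exposed* if $\mathcal R_{k(t)}$ is not depleted. Steps 1 and 2 give
$$\mathbb P(\text{late, quiet, not exposed})\le\delta.\tag{9}$$

*Step 3: exposed slots are rare.* An exposed slot $t$ is a *trigger* if the event $F_i$ of Lemma 8 occurs for some fresh $i\in\mathcal R_{k(t)}$. These events are disjoint, and exposure is determined by the history up to the state at $t$. So an exposed slot is a trigger with conditional probability at least $c_*M/(200H_{k(t)})$. Hence
$$\mathbb P(\text{exposed})\le\frac{200}{c_*M}\,\mathbb E[H_{k(t)};\ t\text{ is a trigger}].$$

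After a trigger, a reset occurs before any further switch-on. Distinct triggers therefore lie in distinct rounds, and these rounds are long. Let $d_t$ be the distance from a trigger $t$ to the $(\ell+1)$-th preceding trigger. Then $[t-d_t,t]$ contains $\ell$ complete long rounds. Thus $d_t\ge x$, and the minimality of $k(t)$ gives $H_{k(t)}\le2d_t$. By Kac's formula,
$$\mathbb P(\text{exposed})\le\frac{400(\ell+1)}{c_*M}.$$
This is at most $\delta$ for large $C_3$. Together with (9), it proves the lemma. ∎

*Proof of Theorem 2.* Every victim slot is ready, or not quiet, or early and not ready, or late and quiet. By Lemmas 7–10, these events have total probability at most $5\delta$. This is (7). ∎

Theorems 1 and 2 give the following zero–one law.

**Corollary 1.** For fixed $r>1$,
$$\lim_{n\to\infty}\Lambda\big(n,\lceil n^\kappa\rceil\big)=\begin{cases}0,&0<\kappa<1,\\1,&\kappa>1.\end{cases}$$

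## VI. Dependence of the Stability Region on the Arrival Statistics

We now show that, for $K\ge n^{3/4}$, the rates in Theorem 2 can be carried if the bursts are made long enough.

**Theorem 3.** Fix $r>1$ and $0<\varepsilon<1$. Let $n$ be sufficiently large and $K\ge n^{3/4}$. For any rate vector with $\lambda\le1-\varepsilon$, give each node of positive rate an on–off source $(\alpha_i,D,1)$ with that rate. Then the network is stable for all sufficiently large $D$.

*Proof.* First consider a stationary network of between $1$ and $n$ nodes, all saturated. At most one node has stage zero. Summing Lemma 3 over pairs of nodes and stages below $2\log_rn$ gives
$$\mathbb E\big[(Z-1)^+(Z-2)^+\big]\le Cn^2\log n/K.$$
With $z=K/\log^2n$, we obtain $\mathbb P(Z>z)\le Cn^2\log^5n/K^3$, which tends to zero. The other error term in Lemma 5 also tends to zero, uniformly in $K\ge n^{3/4}$. So, for large $n$, all these saturated networks have throughput at least $1-\varepsilon/2$.

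Now fix $n$, $K$ and the rates, and let $D\to\infty$, so that $\alpha_i\to0$. For each $D$, take any stationary version with a saturated node. A node is backlogged whenever its source is on, so it becomes backlogged only at a switch-on. The set of backlogged nodes therefore changes at rate at most $2\sum_i\alpha_i\to0$.

Hence every limit point of the joint law of this set and the stages is a mixture of stationary laws of nonempty saturated networks. For large $D$, every such version thus has throughput at least $1-3\varepsilon/4$. Lemma 1(a) applies. ∎

**Corollary 2.** Fix $r>1$ and $0<\varepsilon\le1/2$. Let $n$ be sufficiently large, $K\ge n^{3/4}$, and $n\ge C'K\log K$, with $C'$ as in Theorem 2. Then there are two families of independent D-MAPs, with at most two states each and the same rate vector of total at most $\varepsilon$, such that the network is stable for one family and unstable for the other.

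*Proof.* Apply Theorem 3 to the rate vector supplied by Theorem 2. ∎

## VII. Conclusion

We studied the load that buffered slotted Aloha with $K$-exponential backoff can guarantee for all D-MAPs, with a fixed backoff factor and immediate first attempts. This load passes from nearly zero to nearly one as the cutoff grows from order $n/\log n$ to order $n\log n$. Backoff can therefore approach ideal scheduling for all Markovian traffic, but guaranteeing any fixed positive load requires a maximum window of at least $e^{\Omega(n/\log n)}$. We also showed that mean arrival rates do not determine stability.

The logarithmic gap between the two cutoffs remains open. Our results also do not cover initial transmission probabilities below one or backoff factors that vary with $n$.

## Appendix: Proof of Lemma 6

We first need a form of Aldous's theorem [4], which was proved there for $r=2$. The proof below adapts his idea to all $r>1$.

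In the *infinite-population model*, independent Poisson numbers of packets with mean $\mu>0$ are born in slots $1,2,\dots$. Each packet follows the protocol without a cutoff and leaves at its first success. Give each packet an independent *virtual schedule*, consisting of the attempts it would make and the windows it would have if it always collided.

For fixed schedules, adding outside transmissions cannot make any packet leave earlier. This follows by induction on time. In particular, it cannot create an idle slot. We call this property *monotonicity*.

**Lemma 11.** In the infinite-population model, the fraction of idle slots tends to zero almost surely.

*Proof.* Constants here may depend on $\mu$. Call slot $t$ *good* if, for every power of two $h\in[\sqrt t,t/4]$:

1. at least $\mu h/4$ packets born in $[t-2h,t-h)$ have virtual window at most $4rh$ at time $t$;
2. at most $\mu h/8$ successes occur in $[t-2h,t)$.

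The mean virtual window at age $u$ is $1+(r-1)u$. So the count in condition 1 is Poisson with mean at least $\mu h/2$, and that condition fails with probability at most $e^{-ch}$.

In a good slot, each $h$ supplies at least $\mu h/8$ packets that are still present and transmit with probability at least $1/(4rh)$. These sets of packets are disjoint. For large $t$, the conditional mean number of transmissions is therefore at least $c\log t$. So the conditional probability of at most one transmission tends to zero along good slots.

Fix a large $t_0$, and condition on at least two births in each of slots $1,\dots,t_0$. There are then no successes up to $t_0$, and condition 1 only becomes more likely. Every later good slot has conditional success probability at most $\mu/32$.

By Azuma's inequality, the probability that $t$ is the first bad slot after $t_0$ and violates condition 2 for a given $h$ is at most $e^{-ch}$. The sum of all these bounds over $t>t_0$ and the relevant $h\ge\sqrt t$ is less than one. Thus, with positive probability, all later slots are good and the idle fraction tends to zero.

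The births and schedules are independent and identically distributed over time. By ergodicity, almost surely the same conclusion holds for the subsystem of packets born after some time. Monotonicity completes the proof. ∎

*Proof of Lemma 6.* We may assume $\eta<1$. Put $\zeta=\eta/10$ and $\theta=\zeta/3$. Select $N$ fresh noise nodes, and call each *active* during its first on period. Let $U_t$ be the number of active nodes. Of these, let $U_t^0$ be empty and $U_t^1$ backlogged.

Write $\alpha,D$ for the parameters of a noise source, so that $N\alpha D=m$. The variable $U_t$ is binomial, with mean between $m\big(1-\alpha t-(1-1/D)^t\big)$ and $m$. We have $\mathbb E(1-1/D)^\tau\le D/V\le\theta$ and $\alpha V=o(1)$. Thus, for large $m$ and then large $K$,
$$\mathbb E|U_\tau-m|\le\sqrt m+m(\alpha V+\theta)\le\zeta m.\tag{10}$$

For a selected node $j$, stop the process $V_j-1$ when its first on period ends. This process is nonnegative and starts at zero. By Lemma 2, its drift is at most $r-1-r\iota_t$ while $j$ is active and backlogged. Otherwise its drift is zero. Since $\mathbb P(\tau=t)$ is decreasing, summation by parts shows that its expected drift at time $\tau$ is nonnegative. Summing over $j$ gives
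$$\mathbb E\big[U^1_\tau\big(\iota_\tau-(1-1/r)\big)\big]\le0.$$
Combining this with (10), we obtain
$$m\big(\mathbb E\iota_\tau-(1-1/r)\big)\le\zeta m+\mathbb E[U^0_\tau\iota_\tau].\tag{11}$$

By Lemma 11 with $\mu=\zeta\delta$, choose $T_0$ so that the expected idle fraction in slots $0,\dots,T_0-1$ of that model is at most $\zeta$. This choice does not depend on $m$. Divide time into blocks of $T_0$ slots. For large $K$, we have $K\ge T_0$, and the weights $\mathbb P(\tau=t)$ vary by at most a factor of two within a block.

Suppose that a block starts with $U^0<\zeta m$. At most one node empties per slot, and the expected number of switch-ons in the block is $o(1)$. Such blocks contribute at most $\zeta m+T_0+1\le2\zeta m$ to $\mathbb E[U_\tau^0\iota_\tau]$, for large $m$.

Suppose instead that a block starts with $U^0\ge\zeta m$. Choose $\lceil\zeta m\rceil$ empty active nodes and consider the next packet of each. For large $m$ and then large $K$, the birth counts of these packets within the block are within total variation distance $\zeta$ of those of the infinite-population model. By monotonicity, the conditional expected idle fraction of the block is at most $2\zeta$. Since $U^0_\tau\le m+|U_\tau-m|$, such blocks contribute at most $4\zeta m+\zeta m$.

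Substituting both bounds in (11) gives $\mathbb E\iota_\tau\le1-1/r+8\zeta\le1-1/r+\eta$. ∎
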